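# Alignment Is Necessary for Random Fourier Feature Dequantization of Shallow Encodings on Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi et al. gave alignment and concentration conditions under which random Fourier features (RFF) match a quantum kernel, and asked for necessary conditions. We prove a converse for *shallow encodings*: constant-depth circuits in which each of the $d$ inputs drives a bounded number of gates with bounded integer spectra. For regression and for support vector machines, such an encoding is dequantizable by integer-frequency RFF on all initial states and all data distributions if and only if alignment holds on all initial states. Both properties are equivalent to $T=O(\log d)$, where $T$ measures how much the encoding generators vary with the input and can be estimated from the circuit in linear time. If each input drives one Pauli rotation, the worst-case number of frequencies at constant accuracy is $e^{\Theta(T)}$, up to constant factors. Two examples show that the square root in the concentration condition cannot be replaced by a higher power, and that the converse fails at every unbounded depth.

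## I. Introduction

Quantum kernels (QKs) compare data points through the overlap of quantum states [2]. With a Hamiltonian encoding, the resulting predictors are trigonometric polynomials. One can therefore try to replace them by linear models on a few randomly drawn frequencies [3].

This approach was developed for quantum neural networks (QNNs) in Refs. [4, 5]. Sahebi, Barthe, Suzuki, Holmes and Grossi [1] extended it to QKs, which need not be shift invariant, and to support vector machines (SVMs). Their guarantees require the sampling distribution to be *aligned* with the Fourier matrix of the kernel, and the spectrum to be *concentrated*. They leave open whether such conditions are necessary. They also ask whether the relevant distribution can be obtained without computing an exponentially large Fourier transform.

In this work, we answer both questions for shallow encodings that act on an arbitrary data-independent initial state. This setting includes kernels whose initial state is trained or prepared by a deep circuit [7]. The cost of RFF is governed by one number, the *drift* $T$, which vanishes exactly when the generators are constant and commute. Table I summarizes the bounds.

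Earlier lower bounds fix the sampling distribution and measure the error on uniform inputs [5]. Ours hold for every choice of integer frequencies and coefficients, even one made with full knowledge of the task. They also cover kernels that are easy on uniform inputs. App. A discusses related work.

**Table I. Results summary.** Number of frequencies for excess risk $\epsilon$ against predictors of bounded kernel norm, in the worst case over initial states and tasks.

| Shallow encoding | Accuracy | Necessary | Sufficient |
|---|---|---|---|
| Any | $e^{-cT}\le\epsilon\le c$ | $e^{c\sqrt{T\log(1/\epsilon)}}$ | $Ce^{CT}/\epsilon^2$ |
| $\Omega(d)$ inputs have drift $\Omega(1)$ | $1/32$ | $2^{\Omega(d)}$ | $2^{O(d)}$ |
| One Pauli rotation per input | $1/32$ | $ce^{cT}$ | $Ce^{CT}$ |

## II. Preliminaries

Inputs lie in $[0,2\pi)^d$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_2$ for the Frobenius norm. Fourier coefficients carry a hat, and $\|\hat f\|_1=\sum_\omega|\hat f_\omega|$ is the *Fourier sum* of $f$.

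### A. Classical Framework

*Supervised learning.* A task is a distribution of labelled points $(x,y)$. Regression uses $|y|\le1$ and the loss $(g(x)-y)^2$. SVM classification uses $y=\pm1$ and the loss $\max\{0,1-yg(x)\}$. The true risk $\mathcal R(g)$ is the expected loss.

*Random Fourier features.* A *$D$-frequency model* is a real linear combination of $\cos(\omega_i\cdot x)$ and $\sin(\omega_i\cdot x)$ with $\omega_1,\dots,\omega_D\in\mathbb Z^d$. The *RFF algorithm* draws the $\omega_i$ independently from a distribution $p$. It then minimizes the empirical risk on $m$ samples over coefficients of modulus at most $C_0/D$, for a chosen search radius $C_0$. For the hinge loss, this is Alg. 1 of Ref. [1] with zero regularization.

### B. Quantum Framework

*Encodings.* Fix an integer $h$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $h$, and may change from line to line.

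**Definition II.1 (Shallow encoding).** A circuit $U(x)$ is *shallow* if:

- it has depth at most $h$, with one- and two-qubit gates and any connectivity;
- each gate is fixed or equals $e^{ix_jH}$, where $H$ has integer eigenvalues in $[-h,h]$;
- each $x_j$ enters at most $h$ gates.

Up to a global phase, a Pauli rotation is such a gate with $H$ a projector.

*Quantum kernels.* An initial state $\psi$ defines $\rho(x)=U(x)|\psi\rangle\langle\psi|U(x)^\dagger$ and the kernel
$$k(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]=\sum_{\omega,\omega'\in\Omega}F_{\omega\omega'}e^{i(\omega\cdot x-\omega'\cdot x')},\qquad F_{\omega\omega'}=\operatorname{Tr}[\hat\rho_{\omega'}^\dagger\hat\rho_\omega].$$
Here $\Omega\subset\mathbb Z^d$ is finite, and $q_\omega=F_{\omega\omega}$ is a probability distribution. The predictors are $f(x)=\operatorname{Tr}[O\rho(x)]$ with $O$ Hermitian. The kernel norm $\|f\|_k$ is the least possible $\|O\|_2$.

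*The conditions of Ref. [1].* Let $P=\operatorname{diag}(p)$. The alignment condition for QK regression bounds $\|P^{-1/2}F^{1/2}\|$ by a polynomial in $d$. The best squared value is
$$A_\psi=\min\{A:\ F\preceq AP\text{ for some distribution }p\}.$$
The relation $F\preceq AP$ says that $\|\sum b_\omega\hat\rho_\omega\|_2^2\le A\sum p_\omega|b_\omega|^2$ for all $b$. Since $\hat f_\omega=\operatorname{Tr}[O\hat\rho_\omega]$, Cauchy–Schwarz then gives
$$\|\hat f\|_1^2\le\sum_\omega|\hat f_\omega|^2/p_\omega\le A\|f\|_k^2.\tag{1}$$
The concentration condition for the quantum SVM bounds $\sum\sqrt{q_\omega}$. Taking $p\propto\sqrt q$ shows that $A_\psi\le(\sum\sqrt{q_\omega})^2$. The condition for QNNs bounds the Fourier sum.

**Definition II.2 (RFF dequantization of an encoding).** A family of encodings is *RFF-dequantizable* for a loss if the following holds with a single polynomial. For every initial state, task, $B\ge1$ and $\epsilon\in(0,1)$, there are $p$, $C_0$ and $D,m\le\operatorname{poly}(d,B,1/\epsilon)$ such that, with probability at least $2/3$, the RFF algorithm has risk at most $\min_{\|f\|_k\le B}\mathcal R(f)+\epsilon$.

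As in Ref. [1], $p$ may depend on the task. The parameter $B$ takes the place of the bounded-norm hypothesis made there.

**Definition II.3 (Drift).** The *generators* of $U$ are $G_j(x)=-iU(x)^\dagger\partial_jU(x)$. Set
$$\theta_j=\max_{x,x'}\|G_j(x)-G_j(x')\|,\qquad T=\sum_{j=1}^d\theta_j .$$

For a shallow encoding, each $G_j$ is determined by $O(1)$ gates. Thus $T$ can be computed to within a constant factor in time linear in the circuit size (App. B).

## III. RFF Dequantization of Shallow Encodings

### A. Sufficient Conditions

Ref. [1] suspected that the alignment condition for regression also suffices for SVMs. A standard sampling argument [3, 8] confirms this.

**Proposition III.1 (Alignment suffices for both losses).** If $F\preceq AP$ and $\|f\|_k\le B$ with $B\ge1$, then for a suitable search radius the RFF algorithm reaches risk at most $\mathcal R(f)+\epsilon$ with probability at least $2/3$. It uses $D=O(AB^4/\epsilon^2)$ frequencies and $m=\operatorname{poly}(A,B,1/\epsilon)$ samples.

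For a shallow encoding, an aligned distribution can be sampled without computing $F$.

**Proposition III.2 (Small drift gives alignment).** For every shallow encoding and every initial state $\psi$, some distribution $p$ satisfies $F\preceq e^{CT}P$. A sample from $p$ can be obtained by performing $d$ measurements, each on $O(1)$ qubits, on each of two copies of $\psi$.

The measurements depend only on the encoding. Once the frequencies are drawn, training and prediction are classical. Both propositions are proved in App. C.

### B. Necessary Conditions

Our main result is the following lower bound, proved in App. D.

**Proposition III.3 (Large drift forces many frequencies).** Let $U$ be shallow, and choose $\epsilon$ and $D_0$ in one of three ways:

- **General case:** $e^{-cT}\le\epsilon\le c$ and $D_0=\exp\big(c\sqrt{T\log(1/\epsilon)}\big)$.
- **Fixed accuracy:** $\epsilon=1/32$ and $D_0=c\exp\big(c\sum_j\theta_j^2\big)$.
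- **Single upload:** if each input enters just one gate, a Pauli rotation, then $\epsilon=1/32$ and $D_0=ce^{cT}$.

Then there are an initial state, preparable with $O(d)$ gates, and a predictor $f$ with $\|f\|_k\le\sqrt2$ and $\|\hat f\|_1\ge D_0$. For either loss there is a task on which every $D$-frequency model $g$ with $\mathcal R(g)\le\mathcal R(f)+\epsilon$ has $D\ge D_0$. In the regression task, $f$ has zero risk.

The hard state is a superposition of two branches in which small local deviations from shift invariance add coherently, as phases do in Heisenberg-limited metrology [9]. As an illustration, the encoding $\bigotimes_jR_Z(x_j)R_Y(x_j)$ has $\theta_j=1$. It therefore needs $2^{\Omega(d)}$ frequencies on some initial state.

**Corollary III.4 (Necessary and sufficient conditions).** For a family of shallow encodings with $h$ fixed, the following are equivalent:

- **Regression:** the family is RFF-dequantizable for the squared loss.
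- **SVM:** the family is RFF-dequantizable for the hinge loss.
- **Alignment:** $\max_\psi A_\psi\le\operatorname{poly}(d)$.
- **Bounded Fourier sum:** $\|\hat f\|_1\le\operatorname{poly}(d)\,\|f\|_k$ for all initial states and predictors.
- **Small drift:** $T=O(\log d)$.

Moreover, $ce^{cT}\le\max_\psi A_\psi\le e^{CT}$.

Within this class, no weaker condition can certify an encoding that alignment misses. Tailoring $p$ to the task does not enlarge the set of dequantizable encodings either.

## IV. Examples

We first test the exponent $1/2$ in the concentration condition.

**Proposition IV.1 (The square root is optimal).** For $0<\gamma\le\pi/8$, let
$$U(x)=\bigotimes_{j=1}^de^{-ix_jZ/2}\,e^{i\gamma X}\,e^{ix_jZ/2}.$$
For every initial state and every $\alpha>0$, we have $\sum_\omega q_\omega^\alpha\le\exp(4d(2\gamma)^{2\alpha})$. The conclusion of Prop. III.3 holds with $\epsilon=1/32$ and $D_0=ce^{cd\gamma}$.

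Taking $\alpha=1/2$ gives $D_0\ge c(\sum\sqrt{q_\omega})^c$, so the SVM bound of Ref. [1] is polynomially tight on this family.

Now fix $\alpha\in(1/2,1)$ and take $\gamma=d^{-1/(2\alpha)}$. Then $\sum q_\omega^\alpha\le e^{16}$, yet $\exp(\Omega(d^{1-1/(2\alpha)}))$ frequencies are needed. This happens for both losses. Uniform inputs cannot reveal it: the $D$ heaviest frequencies carry all but $O_\alpha(D^{1-1/\alpha})$ of the mass of $q$, and $|\hat f_\omega|^2\le q_\omega\|f\|_k^2$.

The second example shows that the depth restriction cannot be relaxed.

**Proposition IV.2 (The converse fails at unbounded depth).** Let $h(d)\to\infty$ arbitrarily slowly. For large $d$ there are encodings of depth at most $h(d)$, with single-qubit gates and at most two Pauli rotations per input, that are RFF-dequantizable for both losses although $\max_\psi A_\psi=d^{\omega(1)}$.

Both examples are proved in App. E.

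## V. Conclusion

For shallow encodings required to work on every initial state, the alignment condition of Ref. [1] describes RFF dequantization exactly. It reduces to a test on the circuit, $T=O(\log d)$, and a suitable distribution can be sampled by local measurements.

The converse concerns the worst initial state and task, and we make no claim of necessity for an individual kernel. It rules out integer-frequency Fourier models, not all classical learners. One quantitative gap remains: for re-uploading circuits with many small $\theta_j$, our bounds on $\log D$ at small constant accuracy are of order $\sqrt T+\sum_j\theta_j^2$ from below and $T$ from above.

## Appendix A: Related Work

*Dequantization via RFF.* Refs. [1, 4, 5] give sufficient conditions, and Ref. [16] is a recent survey. The closest lower bound is Lemma 3 of Ref. [5], on the expected $L^2$ error of RFF for a given sampling distribution. Ref. [6] relates failure of random features to a large weight norm of the quantum model. Neither gives a converse to the matrix alignment condition of Ref. [1].

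*Direct simulation.* Refs. [17, 18] estimate output probabilities of constant-depth circuits and entries of IQP kernels classically. They do not bound the number of Fourier features.

*Techniques.* Amplifying eigenphases with entangled states is standard [9]. Lemma D.3 adapts the square-root lower bound for disjointness [10], using Markov's inequality as in Ref. [11] and a dual witness as in Ref. [12]. Expanding near-identity gates into rare corrections resembles the simulation of fractional queries [13].

## Appendix B: Background and Framework

Call a matrix function *local* if it acts on $O(1)$ qubits and is a trigonometric polynomial of degree $O(1)$ in $O(1)$ inputs. For such functions, the supremum norm, the $L^2$ norm and the sum of the norms of the Fourier coefficients agree up to constants. Derivatives are bounded by a constant times the supremum norm.

Ignore inputs that enter no gate. We have $G_j=\sum V^\dagger HV$, summed over the gates $e^{ix_jH}$, where $V$ is the circuit preceding the gate. Let $Q_j$ be the set of qubits in the backward light cones of these gates. Join $j$ and $l$ when $Q_j\cap Q_l\ne\emptyset$, and let $N(j)$ consist of $j$ and its neighbours.

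Forward and backward light cones have size $O(1)$, so this graph has bounded degree. The generator $G_j$ is local, acts on $Q_j$, depends only on the inputs in $N(j)$, and has constant trace. In particular $\theta_j=O(1)$, and $\theta_j$ is within a constant factor of $\sum_{\omega\ne0}\|\hat G_{j,\omega}\|_2$. Equality of the mixed derivatives of $U$, and locality, give
$$[G_l,G_j]=i(\partial_lG_j-\partial_jG_l),\qquad\|\partial_lG_j\|\le C\theta_j.\tag{2}$$

Call a set $J$ of inputs *separated* if its elements are at pairwise distance at least five. Greedy colouring splits the inputs into $O(1)$ separated sets.

**Lemma B.1 (Factorization).** Let $J$ be separated, and let $y_j$ be a vector supported on $N(j)$ for each $j\in J$. Then
$$U(a)^\dagger U\Big(a+\sum_{j\in J}y_j\Big)=\bigotimes_{j\in J}U(a)^\dagger U(a+y_j).$$
The $j$-th factor acts on $\bar Q_j=\bigcup_{l\in N(j)}Q_l$. It depends only on the coordinates of $a$ within distance two of $j$.

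*Proof.* Motion along $y_j$ is generated by $\sum_l(y_j)_lG_l$. This operator acts on $\bar Q_j$ and depends only on inputs within distance two of $j$. For different $j\in J$, these sets of qubits are disjoint, and so are these sets of inputs. Perform the displacements one after another. ∎

Consequently, base points chosen separately for each $j\in J$ can be merged into a single point $a$.

## Appendix C: Upper Bounds

### 1. Proof of Prop. III.1

We prove a slightly stronger statement for later use. Suppose a real function $\tilde f$ satisfies $\sup|f-\tilde f|\le\eta$, and its Fourier coefficients $b_\omega$ satisfy $\sum|b_\omega|^2/p_\omega\le M^2$. For the sampled frequencies, put
$$g(x)=\operatorname{Re}\frac1D\sum_{i=1}^D\frac{b_{\omega_i}}{p_{\omega_i}}e^{i\omega_i\cdot x}.$$
At every $x$, $\mathbb E|g-\tilde f|^2\le M^2/D$. Also $\mathbb E\sum_i|b_{\omega_i}/p_{\omega_i}|^2\le DM^2$. By Markov's inequality, both of the following hold with probability at least $4/5$:

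- $g$ is feasible for the search radius $C_0=M\sqrt{10D}$;
- $g$ is within $\Delta=\eta+M\sqrt{10/D}$ of $f$ in $L^2$ of the data distribution.

Since $|f|\le B$, either loss gives $\mathcal R(g)-\mathcal R(f)\le2(B+1)\Delta+\Delta^2$.

The feasible class is bounded by $2C_0$ and has Rademacher complexity at most $2C_0/\sqrt m$. Both losses are Lipschitz on this range. The standard uniform convergence bound [15] therefore shows that $m=\operatorname{poly}(C_0,1/\epsilon)$ samples bring the empirical minimizer within $\epsilon/2$ of $\mathcal R(g)$, with probability at least $9/10$. For the proposition, take $\tilde f=f$ and $M^2=AB^2$, using (1). ∎

### 2. Proof of Prop. III.2

Let $X_j(x)=U(0)^\dagger U(x_1,\dots,x_j,0,\dots,0)$. Then $X_0=1$, and $X_d$ defines the same kernel as $U$.

*Adding one input.* Since $U$ is $2\pi$-periodic in $x_j$, Duhamel's formula gives $\|e^{2\pi iG_j(0)}-1\|\le2\pi\theta_j$. Round the eigenvalues of $G_j(0)$ to the nearest integers, and call the result $\bar G_j=\sum_nn\Pi_n$. Then $\|\bar G_j-G_j(x)\|\le3\theta_j$ for all $x$. Hence
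$$\|X_{j-1}^\dagger X_j-e^{ix_j\bar G_j}\|\le C\theta_j.$$

Each $\Pi_n$ is a polynomial in $\bar G_j$ with bounded degree and coefficients. By (2), $\|[G_l,\Pi_n]\|\le C(\theta_j+\theta_l)$, and this commutator vanishes for $l\notin N(j)$. For $l<j$ we have
$$\partial_l(X_{j-1}\Pi_nX_{j-1}^\dagger)=iX_{j-1}[G_l,\Pi_n]X_{j-1}^\dagger .$$
Integrating from $x=0$ gives $\|[X_{j-1},\Pi_n]\|\le C\sum_{l\in N(j)}\theta_l$. Define $E_j$ by
$$X_j=\sum_ne^{inx_j}\,\Pi_nX_{j-1}\Pi_n+X_{j-1}E_j.\tag{3}$$
The two estimates show that $\|E_j\|\le C\sum_{l\in N(j)}\theta_l$. The function $E_j$ is local, because $X_{j-1}^\dagger X_j$ is local and $X_{j-1}$ has depth at most $2h$. So the numbers $\varepsilon_j=\sum_\omega\|\hat E_{j,\omega}\|$ satisfy $\sum_j\varepsilon_j\le CT$.

*Iteration.* Put $M_j=\prod_{l\le j}(1+\varepsilon_l)$. We claim that
$$X_j=\sum_\sigma e^{i\omega(\sigma)\cdot x}L_\sigma R_\sigma,\qquad\sum_\sigma L_\sigma L_\sigma^\dagger\preceq M_j,\qquad\sum_\sigma R_\sigma^\dagger R_\sigma\preceq M_j,$$
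with constant matrices $L_\sigma,R_\sigma$. Start from $L=R=1$. By (3), each pair $(L,R)$ for $X_{j-1}$ produces two kinds of new pairs:

- $(\Pi_nL,\ R\Pi_n)$, with frequency increment $ne_j$;
- $(\|\hat E_{j,\omega}\|^{1/2}L,\ \|\hat E_{j,\omega}\|^{-1/2}R\hat E_{j,\omega})$, with increment $\omega$, for each nonzero $\hat E_{j,\omega}$.

The first kind contributes at most $M_{j-1}$ to each sum, and the second at most $\varepsilon_jM_{j-1}$. This proves the claim.

*Sampling.* Divide the operators $\Pi_n$ and $\|\hat E_{j,\omega}\|^{-1/2}\hat E_{j,\omega}$ by $\sqrt{1+\varepsilon_j}$. With one extra outcome of increment zero, they are the Kraus operators of a measurement on $O(1)$ qubits. Apply these measurements to $\psi$ in the order $j=d,\dots,1$ and add the increments. The string $\sigma$ occurs with probability $\|R_\sigma\psi\|^2/M_d$. Let $p$ be the law of the difference of two independent totals, replaced by $0$ if it lies outside $\Omega$.

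The block row $(L_\sigma)_\sigma$ has squared norm at most $M_d$. For $b$ supported on $\Omega$, therefore,
$$\Big\|\sum_\omega b_\omega\hat\rho_\omega\Big\|_2^2\le M_d^2\sum_{\sigma,\sigma'}|b_{\omega(\sigma)-\omega(\sigma')}|^2\|R_\sigma\psi\|^2\|R_{\sigma'}\psi\|^2\le M_d^4\sum_\omega p_\omega|b_\omega|^2 .$$
Finally, $M_d^4\le e^{CT}$. ∎

## Appendix D: Lower Bounds

We first turn the drift of one input into a property of a small unitary. We then combine many such unitaries into a *witness*, a set of weights that correlates with a predictor but not with any single frequency. Finally, we turn the witness into a task.

### 1. Local steps

Fix an integer $r\ge2$ and put $t=2\pi/r$. A *step at $j$* is a base point $a$ together with a vector $y\in t\mathbb Z^d$ supported on $N(j)$. It defines
$$w=U(a)^\dagger U(a+y),\qquad w^{(2)}=U(a)^\dagger U(a+2y).$$
The *defect* $\operatorname{def}(w)\in[0,t/2]$ is the largest angular distance from a ratio of two eigenvalues of $w$ to the set of $r$-th roots of unity.

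**Lemma D.1.** There is an $r$, depending only on $h$, such that for every $j$:

- (a) for some step, $w^{-2}w^{(2)}$ has two eigenvalues with ratio $e^{i\varphi_j}$, where $c\theta_j\le\varphi_j\le1/2$;
- (b) some step has $\operatorname{def}(w)\ge c\theta_j^2$;
- (c) in the single-upload case, some step has $\operatorname{def}(w)\ge c\theta_j$.

*Proof.* We may assume $\theta_j>0$.

*Reduction to a line.* We use the Fourier proof of Korn's inequality. The function $S_{jl}=\partial_lG_j+\partial_jG_l$ has coefficients $i(\omega_l\hat G_{j,\omega}+\omega_j\hat G_{l,\omega})$. Let $\omega\ne0$ be a frequency of $G_j$. If $\omega_j\ne0$, take $l=j$. Otherwise take $l\in N(j)$ with $\omega_l\ne0$. In both cases $\|\hat G_{j,\omega}\|\le\sup\|S_{jl}\|$. Hence $\theta_j\le C\max_{l\in N(j)}\sup\|S_{jl}\|$.

For a direction $b$, the loop $u(s)=U(a)^\dagger U(a+sb)$ has generator $\Gamma=-iu^\dagger u'$, and $\Gamma'=\sum_{l,l'}b_lb_{l'}\partial_lG_{l'}$. By polarization, some $a$ and some $b\in\{e_j,e_l,e_j+e_l\}$ give
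$$\vartheta:=\max_s\|\Gamma'(s)\|\ge c\theta_j.$$
The function $\Gamma'$ is local and traceless. Until $r$ is fixed below, the constants in $O(\cdot)$ do not depend on $r$.

*(a)* Let $s$ attain $\vartheta$. Put $Y_1(\tau)=u(s)^\dagger u(s+\tau)$ and $Y_2(\tau)=u(s+t)^\dagger u(s+t+\tau)$. Then
$$(Y_2Y_1^\dagger)'=iY_2\,[\Gamma(s+t+\tau)-\Gamma(s+\tau)]\,Y_1^\dagger .$$
Since $\|\Gamma''\|=O(\vartheta)$, integration gives $Y_2(t)Y_1(t)^\dagger=1+it^2\Gamma'(s)+O(t^3\vartheta)$.

For the step $(a+sb,tb)$, the unitary $w^{-2}w^{(2)}=Y_1(t)^\dagger Y_2(t)$ has the same spectrum. The extreme eigenvalues of the traceless matrix $\Gamma'(s)$ differ by an amount in $[\vartheta,2\vartheta]$. For large $r$ we obtain $t^2\vartheta/2\le\varphi_j\le3t^2\vartheta\le1/2$.

*(b)* Let $\mathbf u=u\otimes\bar u$, with generator $\mathbf\Gamma$. Choose an integer $L=O(1)$ bounding both the degree of $\mathbf u$ and $\|\mathbf\Gamma\|$. The eigenvalues of $\mathbf w(\tau)=\mathbf u(s)^\dagger\mathbf u(s+\tau)$ are the eigenvalue ratios of $u(s)^\dagger u(s+\tau)$. Let $\eta$ be the largest defect of the latter over all $s$ and all $\tau=nt$ with $1\le n\le8L$. If $\eta\ge t^2$, we are done, since $r$ will be a constant. So assume $\eta<t^2$.

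Fix $s$, and let $\mu_i$ be the ordered eigenvalues of $\mathbf\Gamma(s)$. The ordered eigenphases of $\mathbf w(nt)$ are $nt\mu_i+O(t^2)$. They lie within $\eta$ of numbers $tk_{i,n}$ with $k_{i,n}\in\mathbb Z$. Thus $k_{i,n}=n\mu_i+O(t)$. For large $r$ this forces $k_{i,n}=nk_i$, with integers $|k_i|\le L$. Fix such an $r>8L$, large enough also for (a).

For $N=1,\dots,4$, the function
$$\tau\mapsto\operatorname{Tr}\mathbf w(\tau)^N-\sum_ie^{iNk_i\tau}$$
is a trigonometric polynomial of degree at most $4L$. It is $O(\eta)$ at the $8L+1$ distinct points $0,t,\dots,8Lt$. By interpolation, its fourth derivative at $0$ is $O(\eta)$. Apply this to $\mathbf w$ and to the combination $(\mathbf w-1)^4$:
$$\operatorname{Tr}\mathbf u^\dagger\mathbf u''''=\sum_ik_i^4+O(\eta),\qquad\operatorname{Tr}\mathbf\Gamma^4=\sum_ik_i^4+O(\eta).$$
Subtract, integrate over $s\in[0,2\pi]$, and integrate by parts twice. Since $\mathbf u''=\mathbf u(i\mathbf\Gamma'-\mathbf\Gamma^2)$, we have $\|\mathbf u''\|_2^2=\|\mathbf\Gamma'\|_2^2+\operatorname{Tr}\mathbf\Gamma^4$. It follows that $\int\|\mathbf\Gamma'\|_2^2\,ds=O(\eta)$. Tracelessness gives $\|\mathbf\Gamma'\|\ge\|\Gamma'\|$, so $\vartheta^2=O(\eta)$ by locality.

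*(c)* Now $G_j$ is a projector that depends only on inputs $x_l$ from earlier layers. For these, $\partial_jG_l=0$, so (2) gives $[G_l,G_j]=i\partial_lG_j$. Choose such an $l$ and a point $a$ with $\|[G_l(a),G_j(a)]\|\ge c\theta_j$. Then
$$U(a)^\dagger U(a+se_l+s'e_j)=e^{is'G_j(a)}e^{isG_l(a)}.$$
By Jordan's lemma, the two projectors have a common invariant plane on which they have rank one and their commutator attains its norm. Their Bloch axes there meet at an angle $\alpha\in(0,\pi/2]$, with $\sin\alpha=2\|[G_l(a),G_j(a)]\|$.

Take $s=t$ and $s'=\pm t$, with the sign that makes the rotations oppose each other. On this plane the product has eigenvalue ratio $e^{i\gamma}$, where
$$\sin(\gamma/4)=\sin(t/2)\sin(\alpha/2).$$
If $\alpha\le1/4$, then $c\theta_j\le\gamma\le t/2$, which proves (c). Otherwise $\theta_j\ge c$ by (2), and (b) suffices. ∎

### 2. Witnesses

Fix a separated set $J$ and a step $(a,y_j)$ at each $j\in J$, with unitaries $w_j$ and $w_j^{(2)}$. For $I\subseteq J$ and $s\in\{0,1,2\}^I$, put
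$$x(s)=a+\sum_{j\in I}s_jy_j,\qquad W(s)=U(a)^\dagger U(x(s)).$$
By Lemma B.1, $W(s)$ is a tensor product over $j\in I$. For unit vectors $v,v'$ on $\bigcup_{j\in I}\bar Q_j$, define
$$\Phi(s)=\langle v|W(s)|v\rangle\,\overline{\langle v'|W(s)|v'\rangle}.$$
A *$(\kappa,\delta)$-witness on $I$* consists of such vectors and complex weights $\nu(s)$ satisfying
$$\sum_s|\nu(s)|\le1,\qquad\Big|\sum_s\nu(s)\Phi(s)\Big|\ge\kappa,\qquad\Big|\sum_s\nu(s)\prod_j\xi_j^{s_j}\Big|\le\delta$$
for all $r$-th roots of unity $\xi_j$. Witnesses on disjoint sets can be tensored, and their parameters multiply. Indices that a construction does not use are held at $s_j=0$, in a product state.

**Lemma D.2.** For any steps, $I$ has a $\big(1,\,2e^{-c\sum_{j\in I}\operatorname{def}(w_j)}\big)$-witness.

*Proof.* Choose eigenvectors $v_j,v_j'$ of $w_j$ whose eigenvalue ratio is an $r$-th root of unity times $e^{i\operatorname{def}(w_j)}$. Let $v,v'$ be their tensor products. Pack the indices greedily into groups of total defect in $[t/4,3t/4]$. This gives at least $\frac4{3t}\sum_j\operatorname{def}(w_j)-\frac13$ groups.

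In one group, the product $\lambda$ of the ratios is at angular distance at least $t/4$ from every $r$-th root of unity. Put weight $1/2$ on the all-zero string and $\bar\lambda/2$ on the all-one string. The correlation with $\Phi$ is $1$. The correlation with any choice of roots is at most $\cos(t/8)$. Tensor over the groups. ∎

**Lemma D.3.** For the steps of Lemma D.1(a), $I$ has a $(1/16,\,Ce^{-c\sqrt\tau})$-witness, where $\tau=\sum_{j\in I}\theta_j$.

*Proof.* Pack the indices into $K\ge c\tau-1$ groups with total $\varphi_j$ in $[1/2,1]$. We may assume that $K$ is large, since a point mass at $s=0$ is a $(1,1)$-witness. If $\sum_j\operatorname{def}(w_j)\ge\sqrt K/2$, use Lemma D.2. Otherwise at least $K/2$ groups have total defect at most $\eta=K^{-1/2}$, and we keep only those.

*One group.* Give all its indices the same value $s\in\{0,1,2\}$, and write $W_s$ for the resulting unitary. Rounding the eigenvalues of each $w_j$ shows that, up to a global phase,
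$$W_1=\tilde We^{i\Delta},\qquad\tilde W^r=1,\qquad\|\Delta\|\le\eta,$$
where $\tilde W$ is a tensor product commuting with $\Delta$. The unitary $V=W_1^{-2}W_2$ has product eigenvectors $\chi_\pm$ whose eigenvalues differ by at least $2\sin(1/4)>2/5$.

Consider the normalized nonzero components of $\chi_\pm$ in the at most $r$ eigenspaces of $\tilde W$. We claim that some components $v,v'$, possibly equal, satisfy
$$\operatorname{Re}\beta\le1-\frac1{50r},\qquad\beta=\langle v|V|v\rangle\overline{\langle v'|V|v'\rangle}.$$
Suppose not. Fix $v'$, and let $\zeta$ be the phase of $\langle v'|V|v'\rangle$. Every component $v$ then has $\|(V-\zeta)v\|^2\le1/(25r)$. By Cauchy–Schwarz, $\|(V-\zeta)\chi_\pm\|\le1/5$. This contradicts the gap between the two eigenvalues.

Since $v$ and $v'$ are eigenvectors of $\tilde W$, the function $\Phi$ of this group satisfies
$$\Phi(0)=1,\qquad|\Phi(1)|\ge1-\eta^2,\qquad\bar\lambda^2\Phi(2)=\beta+O(\eta),$$
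where $\lambda$ is the phase of $\Phi(1)$. Define weights on $s=0,1,2$ by
$$\nu_z=\big(\tfrac12+z,\ (\tfrac12-2z)\bar\lambda,\ z\bar\lambda^2\big).$$
They have three properties.

1. For $0\le z\le1/16$, their moduli sum to $1$.
2. For complex $|z|\le1/8$ and $|\xi|=1$, write $\bar\lambda\xi=e^{2i\alpha}$. Then
$$\Big|\sum_s\nu_z(s)\xi^s\Big|=\Big|\frac{1+e^{2i\alpha}}2+z(1-e^{2i\alpha})^2\Big|\le|\cos\alpha|+\tfrac12\sin^2\alpha\le1 .$$
3. $\sum_s\nu_z(s)\Phi(s)=b_0-b_1z$, where $1-\eta^2/2\le b_0\le1$ and $b_1=1-\beta+O(\eta)$.

For large $K$ we have $\operatorname{Re}b_1\ge c$ and $|b_1|\le3$. Hence $|b_0-b_1z|\le1-cz$ for $0\le z\le c$.

*All groups.* Let $\Psi(z)$ be the product of the factors $b_0-b_1z$. Then $|\Psi|\le1$ on $[0,1/16]$ and $\Psi(0)\ge1/2$. For some $z_1=C/K$, we have $|\Psi(z_1)|\le1/4$.

A polynomial within $1/16$ of $\Psi$ on $[0,1/16]$ is bounded by $2$ there, and changes by at least $1/8$ between $0$ and $z_1$. If its degree is below $n$, Markov's polynomial inequality bounds its derivative by $64n^2$. So no such polynomial exists for $n=\lceil c\sqrt K\rceil$.

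By Hahn–Banach, there is a complex measure $\mu$ on $[0,1/16]$, of total variation $1$, that annihilates polynomials of degree below $n$ and has $|\int\Psi\,d\mu|\ge1/16$. Set
$$\nu=\int\bigotimes_{\text{groups}}\nu_z\,d\mu(z).$$
Properties 1 and 3 give the first two requirements of a witness. For any choice of roots, the correlation of $\bigotimes\nu_z$ is a polynomial in $z$, bounded by $1$ on $|z|\le1/8$ by property 2. Cauchy's estimates show that its terms of degree at least $n$ sum to at most $2^{1-n}$ on $[0,1/16]$. The other terms are annihilated by $\mu$, so $\delta\le2^{1-n}$. ∎

### 3. From witnesses to tasks

**Lemma D.4.** Let a proper subset $I$ of $J$ have a $(\kappa,\delta)$-witness. Then some initial state has a predictor $f$ with $\|f\|_k\le\sqrt2$ and $\|\hat f\|_1\ge\kappa/(2\delta)$. For either loss there is a task on which excess risk $\epsilon\le\kappa^2/32$ over $f$ requires $D\ge\kappa/(24\delta)$.

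*Proof.* Take $j_0\in J\setminus I$ and use one qubit of $\bar Q_{j_0}$ as a flag. With all remaining qubits in $|0\rangle$, put
$$\psi=\frac{|0,v\rangle+|1,v'\rangle}{\sqrt2},\qquad O_0=2\,U(a)|1,v'\rangle\langle0,v|U(a)^\dagger.\tag{4}$$
Then $\operatorname{Tr}[O_0\rho(x(s))]=\Phi(s)$. The real and imaginary parts of $\operatorname{Tr}[O_0\rho(x)]$ are predictors bounded by $1$, with kernel norm at most $\sqrt2$.

Regard $\nu$ as a measure on the points $x(s)$. For $\omega\in\mathbb Z^d$, each $e^{i\omega\cdot y_j}$ is an $r$-th root of unity. So all Fourier coefficients of $\nu$, of $\operatorname{Re}\nu$ and of $\operatorname{Im}\nu$ are at most $\delta$ in modulus. One of the two predictors, $f$, has integral at least $\kappa/2$ against one of $\pm\operatorname{Re}\nu$, $\pm\operatorname{Im}\nu$. Rescale that signed measure to total variation $1$ and call it $\nu_0$. Then
$$\kappa_0:=\int f\,d\nu_0\ge\frac\kappa2,\qquad\Big|\int e^{i\omega\cdot x}d\nu_0\Big|\le\frac{2\delta\kappa_0}\kappa\quad\text{for all }\omega\in\mathbb Z^d.\tag{5}$$
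This proves the bound on $\|\hat f\|_1$.

In both tasks, draw $x$ from $|\nu_0|$ with probability $1/2$, and uniformly otherwise. Let $\mathbb E$ denote the uniform average, and let $g$ have excess risk at most $\epsilon$. We show that
$$\int g\,d\nu_0\ge\kappa_0/2,\qquad\mathbb E|g|\le3.\tag{6}$$

*Regression.* Use the label $f(x)$. Then $g$ is within $\sqrt{2\epsilon}\le\kappa/4$ of $f$ in $L^2$ of each component of the mixture, and (6) follows.

*SVM.* Label the first component by the sign of $\nu_0$, and the second by a fair coin. Then $\mathcal R(f)=1-\kappa_0/2$, while
$$\mathcal R(g)\ge1-\tfrac12\int g\,d\nu_0,\qquad\mathcal R(g)\ge\tfrac14(1+\mathbb E|g|).$$
Since $\epsilon\le\kappa_0/4$, (6) follows again.

A $D$-frequency model has at most $2D$ nonzero Fourier coefficients, each of modulus at most $\mathbb E|g|\le3$. By (5) and (6), $\kappa_0/2\le12D\delta\kappa_0/\kappa$. ∎

### 4. Proof of Prop. III.3

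Choose a separated set $J$ carrying a constant fraction of $T$, or of $\sum\theta_j^2$ in the fixed-accuracy case. Remove one index to serve as the flag. This lowers the sum by $O(1)$.

The fixed-accuracy and single-upload cases follow from parts (b) and (c) of Lemma D.1, Lemma D.2, and Lemma D.4 with $\kappa=1$.

For the general case, let $n=\lfloor\log_{256}(1/(32\epsilon))\rfloor$. If the constant $c$ in the range of $\epsilon$ is small, then $n\ge1$ and $T/n$ exceeds any required constant. Since each $\theta_j=O(1)$, we can split the remaining indices into $n$ sets, each of drift at least $cT/n$. Apply Lemma D.3 to each and tensor the witnesses. This gives
$$\kappa=16^{-n},\qquad\delta\le\big(Ce^{-c\sqrt{T/n}}\big)^n.$$
Then $\epsilon\le\kappa^2/32$ and $\kappa/(24\delta)\ge e^{c\sqrt{Tn}}$. Lemma D.4 gives the bound.

It remains to prepare $\psi$. The spectral projectors of $\tilde W$ are linear combinations of $1,\tilde W,\dots,\tilde W^{r-1}$. So within each group, $v$ and $v'$ are sums of at most $r$ states that are products over the registers $\bar Q_j$. Thus (4) is a matrix product state of bounded bond dimension on $O(d)$ qubits. Such states can be prepared sequentially with $O(d)$ gates [14]. ∎

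### 5. Proof of Cor. III.4

Small drift implies alignment by Prop. III.2. Alignment implies both forms of dequantization by Prop. III.1, and a bounded Fourier sum by (1).

Suppose $T/\log d$ is unbounded. Along a subsequence, Prop. III.3 applies with $\epsilon=1/d$ and gives $D_0=d^{c\sqrt{T/\log d}}$. This contradicts both forms of dequantization and the bound on the Fourier sum.

For $T\ge C$, taking $\epsilon=e^{-cT}$ and using (1) gives $\max_\psi A_\psi\ge ce^{cT}$. For smaller $T$, this follows from $A_\psi\ge\operatorname{Tr}F=1$. ∎

## Appendix E: Proofs for the Examples

### 1. Proof of Prop. IV.1

Each factor of $U$ is within $\gamma$ of the identity. Conjugation by it is therefore a unitary on Frobenius space that is within $2\gamma$ of the identity map, and it has frequencies $-2,\dots,2$. Its constant Fourier coefficient has norm at most $1$, and the other four have norm at most $2\gamma$. Hence $\sqrt{q_\omega}\le(2\gamma)^{|\operatorname{supp}\omega|}$ for every initial state, and
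$$\sum_\omega q_\omega^\alpha\le\big(1+4(2\gamma)^{2\alpha}\big)^d.$$

Lemmas D.2 and D.4 hold for any fixed $r\ge2$. Take $r=2$, $a=0$ and $y_j=\pi e_j$. All inputs together form a separated set, and $w_j=e^{-2i\gamma X}$ has defect $4\gamma$. The two lemmas give $D_0=ce^{cd\gamma}$. ∎

### 2. Proof of Prop. IV.2

Choose $\ell\to\infty$ with $2\ell+1\le h(d)$ and $\ell\le\log_2\log_2d$. Put
$$n=\lfloor d/\ell\rfloor,\qquad b=2^{-\ell/4},\qquad\gamma=b\,(\ln d)/n.$$
Let $V(y)$ be a product of $\ell$ single-qubit rotations by angles $y_1,\dots,y_\ell$, alternately about the $X$ and $Z$ axes. On each of $n$ qubits, with its own $\ell$ inputs, apply
$$V^\dagger e^{i\gamma Z}V=\cos\gamma+i\sin\gamma\,S(y),\qquad S=V^\dagger ZV.$$
Add one idle qubit. The function $S$ has at most $3^\ell$ frequencies, so Parseval gives $\sum\|\hat S_\omega\|\le\sqrt2\cdot3^{\ell/2}\le b^{-4}$ for $\ell\ge3$.

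*Dequantization.* Expand the tensor product and keep the terms with at most $K$ factors $S$. Call the result $\tilde U$. Since $n\gamma=b\ln d$,
$$\|U-\tilde U\|\le\sum_{i>K}\frac{(b\ln d)^i}{i!}\le b^{K+1}d,\qquad N:=\sum_\omega\|\hat{\tilde U}_\omega\|\le b^{-4K}d.$$
For $\eta\in(0,1)$, the least $K\ge0$ with $b^{K+1}d\le\eta$ gives $N\le d(d/\eta)^4$.

Replace $U$ by $\tilde U$ in a predictor of norm at most $B$. This changes it by at most $3B\eta$. Let $p$ be the law of the difference of two independent frequencies drawn with weights $\|\hat{\tilde U}_\omega\|/N$. The Fourier coefficients of the new function are at most $BN^2p_\omega$ in modulus. The argument of App. C.1 applies with $M=BN^2$ and $\eta=c\epsilon/B^2$, and gives polynomial $D$ and $m$.

*Failure of alignment.* The Bloch vector $\mathbf n(y)$ of $S$ is a unit vector obtained by $\ell$ alternating rotations. Each rotation has three rank-one spectral projectors on $\mathbb C^3$. Eigenvectors for the $X$ and $Z$ axes have overlaps at most $1/\sqrt2$. So every Fourier coefficient of $\mathbf n$ has norm at most $2^{-(\ell-1)/2}$. By Parseval, some component $\mathbf n_a$ has Fourier sum $\Lambda\ge2^{(\ell-1)/2}/3$.

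Let $v$ and $v'$ be the products of the $+1$ and $-1$ eigenvectors of the corresponding Pauli matrix. Use (4), with the idle qubit as flag and with $U(a)$ replaced by the identity. Then $\operatorname{Tr}[O_0\rho(x)]$ is a product of $n$ factors $(\cos\gamma+i\sin\gamma\,\mathbf n_a)^2$ in disjoint variables. For large $d$, each factor has Fourier sum at least
$$1+2\gamma(\Lambda-1)-O(\gamma^23^\ell)\ge1+\gamma\Lambda.$$
The product therefore has Fourier sum at least $e^{n\gamma\Lambda/2}=d^{\Omega(2^{\ell/4})}$. Its real or imaginary part has at least half of this, and is a predictor of norm at most $\sqrt2$. By (1), $A_\psi=d^{\omega(1)}$. ∎
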